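# Disentangling Causal Effects from Sets of Interventions with One Conditional Expectation

Claude

*Autonomous unpublished manuscript*

## Abstract

When several treatments are applied together, the effect of one of them is hard to isolate, because treatments can interact and can share hidden causes with the outcome. The main theorem of Jeunen et al. (2022) states that, in symmetric additive Gaussian noise models, this effect is determined by observational data and any joint experiment that includes the treatment. Existing proofs reconstruct the structural equations and the noise covariance. We give a two-line argument that reconstructs neither: regress the outcome in the experiment, then average the regression over the observational distribution. The argument covers every intervention set, whereas the earlier proofs use an experiment on all treatments. We also determine exactly when null sets obstruct identification, and show that neither Gaussian noise nor independence between covariates and confounders is needed.

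## 1 Introduction

Experiments often set several treatments at once. A trial may fix the doses of two drugs and leave a third to the physician, while the question of interest is what happens when only the first dose is fixed. The trial did not run that regime. Hospital records do not answer the question either, since the reasons for a prescription can also affect recovery.

Jeunen et al. (2022, Theorem 2) state that the two sources together suffice when the noise is additive and Gaussian, the covariates are independent of the noise, and no treatment causes another. Their proof has four stages. It recovers the outcome equation from an experiment on all treatments, recovers each treatment equation, recovers the noise covariances, and combines these through the Gaussian conditioning formula.

We show that all four stages can be dropped. A regression fitted in the experiment is biased by confounding, but the bias is a conditional expectation of the outcome noise. It therefore has the same average as the noise, and never has to be computed. This paper contributes:

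1. A proof of the theorem from the tower property, for every intervention set, with an explicit formula for the effect. (§3.2, Appendix A)
2. An exact account of the regularity that the theorem leaves implicit, showing that our argument applies whenever its conclusion is true. (§3.1, 3.2)
3. An extension to non-Gaussian noise, confounded covariates, and the whole interventional distribution. (§3.3)

## 2 Related Work

**Sets of interventions under additive noise:** Saengkyongam and Silva (2020) identify joint effects from single interventions in additive Gaussian noise models. Jeunen et al. (2022) study the reverse direction, and theirs is the closest work to ours. Their statement allows any intervention set containing the target treatment, but their written proof intervenes on all treatments. Elahi et al. (2024) allow causal links between treatments. They also recover the structural equations and the covariance matrix, and also use an experiment on all treatments. All three papers split an interventional regression into a structural term and a conditional noise term. Our Eq. 4 is that same split; what differs is that we identify neither term. Kekić et al. (2025) pass from single to joint effects without Gaussian noise, by assuming that the outcome is additive across treatments.

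**Averaging experimental regressions:** Our formula has the shape of the g-formula (Robins, 1986), and more closely of the formula of Pearl (2001) for natural direct effects. Pearl assumes that the variable being averaged out is conditionally independent of the potential outcomes, which hidden confounding generally violates here. Petersen et al. (2006) obtain such a formula from a mean-independence condition on effect contrasts. Additive noise plays a similar role for us.

**Counterfactuals under additive noise:** The subtraction in §3.3 is the familiar way to compute a counterfactual by holding the noise fixed (Pearl, 2009, Chapter 7), and resembles the removal of treatment effects in structural nested models (Robins, 1994). We claim no novelty for these devices. Our contribution is the observation that they settle the disentanglement problem directly.

## 3 Model Identifiability

An estimand is *identifiable* in a class of models if any two members of the class that generate the same data give it the same value. Conditional expectations are compared almost surely.

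**Problem Definition.** A *symmetric additive noise model* (ANM) is a structural causal model (SCM) with covariates $C$, treatments $\boldsymbol X=(X_1,\dots,X_K)$ and outcome $Y$, in which

$$
X_j=f_j(C)+U_j\quad(1\le j\le K),\qquad Y=f_Y(C,\boldsymbol X)+U_Y. \tag{1}
$$

The functions are Borel, and the noise vector $U\sim\mathcal N(0,\Sigma)$ is independent of $C$. An intervention replaces the equations of the chosen treatments by constants.

Fix a treatment $X_i$ and any set $\boldsymbol X_{\rm int}\subseteq\boldsymbol X$ containing it. There are two data regimes:

1. the observational law of $(C,\boldsymbol X,Y)$;
2. its law under $\mathrm{do}(\boldsymbol X_{\rm int}=\boldsymbol x_{\rm int})$, for each value $\boldsymbol x_{\rm int}$.

The estimand is $\mathbb E[Y\mid \mathrm{do}(X_i=a),C]$ for $a\in\mathbb R$, which we take to exist and be finite.

We sort the other arguments of $f_Y$ by whether the experiment sets them:

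$$
Z=\boldsymbol X_{\rm int}\setminus\{X_i\},\qquad W=(C,\ \boldsymbol X\setminus\boldsymbol X_{\rm int}).
$$

Either group of treatments may be empty. Reordering arguments, we write $Y=f_Y(X_i,Z,W)+U_Y$. The second regime supplies the *experimental regression*

$$
h(x,z,w)=\mathbb E[Y\mid \mathrm{do}(X_i=x,Z=z),\,W=w]. \tag{2}
$$

### 3.1 Unidentifiability for Degenerate, Discontinuous ANMs

Jeunen et al. describe their models as continuous, and their proof inverts the covariance matrix $\Sigma_{-i}$ of $(U_j)_{j\ne i}$. Some convention of this kind is needed by any proof, as Table 1 shows.

*Table 1: Two symmetric ANMs, with $U_1=U_2=0$ and $C,U_Y$ independent standard normal variables.*

| $\mathcal M$ | $\mathcal M'$ |
|---|---|
| $X_1=X_2=C$ | $X_1=X_2=C$ |
| $Y=U_Y$ | $Y=(X_1-C)\,\mathbf 1\{X_2=C\}+U_Y$ |

The extra term in $\mathcal M'$ vanishes in the observational regime, because $X_1=C$. It vanishes almost surely under each $\mathrm{do}(X_1=x_1,X_2=x_2)$, because $\mathsf P(C=x_2)=0$. Yet $\mathbb E[Y\mid\mathrm{do}(X_1=a),C]$ is $0$ in $\mathcal M$ and $a-C$ in $\mathcal M'$.

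This example combines a discontinuous outcome equation with singular noise. We exclude only that combination, and call a symmetric ANM *regular* if $f_Y$ is continuous in $z$ **or** $\Sigma_{-i}$ is invertible.

### 3.2 Identifiability for Symmetric ANMs

The following is the main theorem of Jeunen et al., together with a formula for the effect.

**Theorem 1** (Identifiability of single-treatment effects from an arbitrary intervention set). *In regular symmetric ANMs, for every $\boldsymbol X_{\rm int}\ni X_i$ and every $a$, the two data regimes identify the conditional effect of $X_i$. It equals*

$$
\mathbb E[Y\mid\mathrm{do}(X_i=a),C]=\mathbb E[\,h(a,Z,W)\mid C\,], \tag{3}
$$

*where the right-hand expectation is taken under the observational law.*

The reason is that the outcome under $\mathrm{do}(X_i=a)$ differs from $h(a,Z,W)$ by $U_Y-\mathbb E[U_Y\mid W]$, which has mean zero given $C$. Appendix A gives the complete proof.

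The same argument reaches every irregular model for which the conclusion holds. Call a Borel set $N$ of pairs $(z,w)$ *invisible* if each section $N_z=\{w:(z,w)\in N\}$ satisfies $\mathsf P(W\in N_z)=0$. Every experiment misses such a set almost surely. The diagonal $\{x_2=c\}$ in Table 1 is an example.

**Theorem 2** (Exact scope of identifiability without regularity). *Let $\mathcal M$ be any symmetric ANM. Among all symmetric ANMs, the data of $\mathcal M$ determine the estimand for every $a$ if and only if $\mathsf P((Z,W)\in N)=0$ for every invisible $N$. In that case Eq. 3 holds for every Borel version of $h$.*

### 3.3 Identifiability beyond Gaussian Noise

The bias in $h$ does not depend on the value assigned to $X_i$, so it can also be removed by subtraction. This identifies more than the mean, in a larger class of models.

**Theorem 3** (Identifiability of single-treatment distributions under additive outcome noise). *Consider acyclic SCMs in which $Y=f_Y(X_i,Z,W)+U_Y$ has no children, $\mathbb E|U_Y|<\infty$, and:*

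1. *$X_i$ has no child other than $Y$, and no variable in $W$ has a parent in $\boldsymbol X_{\rm int}$;*
2. *either $f_Y$ is continuous in $(x,z)$, or $(X_i,Z)$ has an observational conditional density given $W$ with respect to a fixed $\sigma$-finite measure.*

*The other structural equations, and the dependence between covariates and noise, are arbitrary. Then the outcome under $\mathrm{do}(X_i=a)$ is almost surely*

$$
Y+h(a,Z,W)-h(X_i,Z,W),
$$

*and the two data regimes identify the law of $(Z,W,Y)$ under this intervention.*

In particular, the finer estimand $\mathbb E[Y\mid\mathrm{do}(X_i=a),(X_j)_{j\ne i},C]$ is identifiable. Condition 1 also covers the two-treatment graph in Theorem 1 of Jeunen et al.: the target is the downstream treatment, $Z$ is the upstream one, and $W=C$.

Theorem 3 does not require $C$ to be independent of $U$, although Jeunen et al. (Appendix C) argue by counterexample that a restriction of this kind is necessary. In both models of that example, $X_1=X_2=2C$, $U_Y=C$ and $Y=CX_1X_2+U_Y$. Both therefore give $Y=2aC^2+C$ under $\mathrm{do}(X_1=a)$. The example shows that the treatment equations and the noise covariance can be unidentifiable, but its two models agree on the effect.

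## 4 Methodology

Eq. 3 translates into a procedure with no noise model. We describe it at the population level and make no finite-sample claims.

1. In the experimental regime, regress $Y$ on $(X_i,Z,W)$ to obtain $h$.
2. For each observational unit, evaluate $h(a,Z,W)$.
3. Regress these values on $C$.

**A worked example.** Take three treatments, no covariates, and $\boldsymbol X_{\rm int}=\{X_1,X_2\}$. Let the $X_j=U_j$ be jointly Gaussian and standard, with $\mathrm{Cov}(U_2,U_3)=\rho$, and let $\varepsilon$ be an independent standard normal variable. For $t\in\mathbb R$, put

$$
f_Y(x_1,x_2,x_3)=x_1x_2x_3-tx_3,\qquad U_Y=tU_3+\varepsilon .
$$

In both regimes $Y=X_1X_2X_3+\varepsilon$, whatever the value of $t$. Neither $f_Y$ nor $\Sigma$ is identifiable, so a proof that begins by recovering them cannot cover this case. Eq. 3 still applies, with $h(a,z,w)=azw$, and gives

$$
\mathbb E[Y\mid\mathrm{do}(X_1=a)]=a\,\mathbb E[X_2X_3]=a\rho .
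$$

Conditioning on $W=X_3$ in the first step matters. The unconditional experimental means are all zero, so averaging them would lose the interaction.

## 5 Conclusions & Future Work

The effect of one treatment can be disentangled from a joint experiment without learning the causal model. An experimental regression and an observational average suffice, for any intervention set that contains the treatment. The argument needs additive noise only in the outcome equation. Under the conditions of Theorem 3, it removes both assumptions that Jeunen et al. proposed to relax: Gaussian noise, and independence of covariates and confounders.

We have not studied statistical efficiency. A natural next step is to compare the procedure of §4 with likelihood-based estimation on finite samples, with and without Gaussian noise.

## Appendix

Appendix A is the entire proof of the main theorem. Appendices B and C prove the two supplementary results. Throughout, $Y_a$ denotes the outcome under $\mathrm{do}(X_i=a)$.

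### A Proof of Theorem 1: Identifiability from an Arbitrary Intervention Set

**Identifying the effect.** Intervening on $(X_i,Z)$ changes neither $W$ nor $U_Y$. Hence a version of the experimental regression is

$$
h(x,z,w)=f_Y(x,z,w)+\mathbb E[U_Y\mid W=w]. \tag{4}
$$

Intervening on $X_i$ alone also leaves $Z$ unchanged, so $Y_a=f_Y(a,Z,W)+U_Y$. Since $C$ is part of $W$, the tower property gives

$$
\mathbb E\big[\,Y_a-h(a,Z,W)\mid C\,\big]=\mathbb E\big[\,U_Y-\mathbb E[U_Y\mid W]\ \big|\ C\,\big]=0 .
$$

This is Eq. 3.

**Checking null sets.** A regression is determined only almost everywhere, so we check that this does not affect Eq. 3. Let two regular models generate the same data, and let $h,h'$ be their versions from Eq. 4. Put $N=\{(z,w):h(a,z,w)\ne h'(a,z,w)\}$. The experiments agree, so every section $N_z$ is $\mathsf P_W$-null. It suffices to show that $\mathsf P((Z,W)\in N)=0$.

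If either model has $\Sigma_{-i}$ invertible, then $(X_j)_{j\ne i}$ has a density given $C$, and so $Z$ has a density $p(z\mid w)$ given $W$. By Tonelli's theorem,

$$
\mathsf P((Z,W)\in N)=\int\!\!\int_{N_z}p(z\mid w)\,\mathsf P_W(dw)\,dz=0 .
$$

Otherwise $h$ and $h'$ are both continuous in $z$. Then $(z,w)\in N$ forces $w\in N_q$ for some $q$ with rational coordinates, and this countable union of sections is $\mathsf P_W$-null. $\square$

### B Proof of Theorem 2: Exact Scope without Regularity

**Sufficiency.** The first step of Appendix A uses no regularity. Any two Borel versions of $h(a,\cdot,\cdot)$ differ on an invisible set. By hypothesis this set has observational probability zero, so the data determine the right-hand side of Eq. 3.

**Necessity.** Suppose that $N$ is invisible and $\mathsf P((Z,W)\in N)>0$. Choose $a$ with $\mathsf P(X_i=a)=0$; only countably many values fail this. Obtain $\mathcal M'$ from $\mathcal M$ by adding $\mathbf 1\{x=a\}\,\mathbf 1_N(z,w)$ to $f_Y(x,z,w)$.

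The added term is almost surely zero in the observational regime, by the choice of $a$. It is almost surely zero under each $\mathrm{do}(X_i=x,Z=z)$, because $N_z$ is null. The two models therefore generate the same data. Their estimands at $a$ differ by $\mathsf P((Z,W)\in N\mid C)$, which is positive with positive probability. $\square$

### C Proof of Theorem 3: Identifiability under Additive Outcome Noise

By condition 1, intervening on $(X_i,Z)$ leaves $W$ unchanged, and intervening on $X_i$ leaves $(Z,W)$ unchanged. Thus Eq. 4 again defines a version of $h$, and $Y_a=f_Y(a,Z,W)+U_Y$. The conditional noise term cancels in

$$
\Delta(x,z,w):=h(a,z,w)-h(x,z,w)=f_Y(a,z,w)-f_Y(x,z,w),
$$

so $Y_a=Y+\Delta(X_i,Z,W)$.

Let two such models generate the same data. For each $(x,z)$, their functions $\Delta(x,z,\cdot)$ and $\Delta'(x,z,\cdot)$ agree $\mathsf P_W$-almost everywhere. By condition 2, either their common observational law has the stated conditional density, or both functions are continuous in $(x,z)$. The null-set argument of Appendix A applies, with $(X_i,Z)$ in place of $Z$ and the $\sigma$-finite measure in place of $dz$. It gives $\Delta(X_i,Z,W)=\Delta'(X_i,Z,W)$ almost surely.

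In both models, the law of $(Z,W,Y_a)$ is therefore the image of the same observational law under the same map. $\square$
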